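# A Short Proof of the Ballistic Condition for 0-Step Capturability of the 3D Variable-Height Inverted Pendulum

Claude

*Autonomous unpublished manuscript*

*Abstract* — García, Griffin and Pratt showed that the 3D Variable-Height Inverted Pendulum (VHIP), with unilateral contact and no upper limit on the leg stiffness, can stop over a convex contact surface if and only if some point of that surface lies below the ballistic trajectory. Their proof uses a separating plane and two invariant sets, and it imports a 2D controller verified by computer algebra. This work gives a short, self-contained proof. For sufficiency, we write down a strictly positive stiffness whose closed loop, after a change of time, is a chain of three stable first-order equations. It reaches any positive final height. For necessity, we show with one integration that a weighted average of the Center of Pressure lies strictly below the ballistic trajectory. The boundary cases need no separate treatment.

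## I. Introduction

After a push, a legged robot has to decide whether it can stop on its current foothold. At constant height of the Center of Mass (CoM), the Capture Point answers this question [2]. The VHIP lets the height vary, and its inputs are the leg stiffness and the Center of Pressure (CoP).

Koolen et al. [3] solved the 2D problem with a fixed CoP: balance is possible exactly when the CoP is below the ballistic trajectory. Their controller is based on orbital energy and is clipped to respect unilateral contact. Its region of attraction is established by Cylindrical Algebraic Decomposition. A second 2D controller [4], as described in [1], combines sliding mode, feedback linearization and an input-to-state stability argument.

García, Griffin and Pratt [1, Lemma 3] extended the condition to 3D with a variable CoP. For necessity, they place a non-vertical plane strictly between the foot and the ballistic trajectory and study two invariant sets. No such plane exists when the foot only touches the boundary of the region below the trajectory, so that case calls for a further argument. For sufficiency, they reduce the system to 2D and apply [3].

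Caron and Mallein [5] and Caron et al. [6] follow another route, built on the time-varying Divergent Component of Motion of Hopkins et al. [7]. They describe the capturing inputs by an integral identity, the *boundedness condition*, and compute them by optimization. In [5, Sec. III-A], this identity is used to recover the necessary condition of [3], in non-strict form, for the 2D model with a fixed CoP. That observation is the closest precedent of our necessity proof. For the 2D model with bounded stiffness, Liu et al. [8] give inner and outer approximations of the capturable states.

The capturability condition proved here is due to [1] and [3]. The contributions of this paper are the following:

- A proof of sufficiency by an explicit positive stiffness, with no clipping, switching, computer algebra or reduction to 2D.
- A proof of necessity that carries the idea of [5] to a bounded CoP motion in any convex set, and that gives the strict inequalities directly.

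Section II presents the model. Section III constructs the stiffness for a fixed CoP. Section IV proves the condition for a variable CoP. Section V, which the main proof does not need, deals with a prescribed final point. Sections VI and VII discuss the results and conclude.

## II. 3D VHIP Model

### A. Dynamical model

We use the model of [1]:

$$\ddot{\mathbf r}=u(\mathbf r-\mathbf r_P)+\mathbf g,\qquad u\ge 0,\qquad \mathbf r_P\in CS \tag{1}$$

Where:

- $\mathbf r$: position of the CoM, with initial state $(\mathbf r_0,\dot{\mathbf r}_0)$;
- $\mathbf r_P$: position of the CoP;
- $u$: leg stiffness per unit mass;
- $\mathbf g=-g\hat{\mathbf e}_z$: gravity vector, with $g>0$;
- $CS$: Contact Surface, a convex subset of $\mathbb R^3$.

The set $CS$ need not be horizontal, planar or polygonal. As inputs we admit any locally integrable $u\ge0$ and any bounded measurable $\mathbf r_P$ with values in $CS$. On a foot, the boundedness is automatic. For discontinuous inputs, differential equations hold almost everywhere. As in [1, Lemma 3], there are no friction, kinematic or actuation limits.

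The initial state is *0-step capturable* if some admissible inputs produce

$$\mathbf r(t)\to\mathbf r_{Pf}+h_f\hat{\mathbf e}_z,\qquad \dot{\mathbf r}(t)\to\mathbf 0 \tag{2}$$

for some $\mathbf r_{Pf}\in CS$ and some $h_f>0$.

### B. Ballistic trajectory

With $u=0$ the CoM follows the *ballistic trajectory*

$$\mathbf r_{ball}(\tau)=\mathbf r_0+\tau\dot{\mathbf r}_0+\tfrac12\tau^2\mathbf g. \tag{3}$$

The *region below the ballistic trajectory* is

$$\mathcal R=\{\mathbf r_{ball}(\tau)-z_c\hat{\mathbf e}_z:\ \tau>0,\ z_c>0\}. \tag{4}$$

The two strict inequalities are those of [1, Eqs. (26)–(27)].

## III. 3D VHIP with Fixed CoP

In this section we show that any point of $\mathcal R$ can be used as a fixed CoP.

### A. Stabilization from below the ballistic trajectory

We need one elementary fact. Writing a prime for $d/d\theta$,

$$y'=f-y\quad\Longrightarrow\quad y(\theta)=e^{-\theta}y(0)+\int_0^\theta e^{s-\theta}f(s)\,ds. \tag{5}$$

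Thus, if $f$ is continuous and has a finite limit as $\theta\to\infty$, then $y$ has the same limit. In the scalar case, $y$ is positive whenever $y(0)$ and $f$ are.

**Lemma 1**: *Let $\mathbf p\in\mathcal R$ and $h_f>0$. With the CoP fixed at $\mathbf p$, there is a smooth, bounded, strictly positive stiffness for which $\mathbf r\to\mathbf p+h_f\hat{\mathbf e}_z$ and $\dot{\mathbf r}\to\mathbf 0$.*

The quantities in the proof have the following meaning:

- $T$: free-fall time after which the CoM would be over $\mathbf p$.
- $\sigma$: a second time, such that the CoM would then be at height $\tfrac12 gT\sigma$ over $\mathbf p$.
- $\mathbf c$: a variable-height analogue of the Capture Point.

*Proof:* Write $\mathbf p=\mathbf r_{ball}(\tau)-z_c\hat{\mathbf e}_z$ with $\tau,z_c>0$, and let $T_f=\sqrt{h_f/g}$. Define $\sigma(\theta)$ and $T(\theta)$ by

$$\sigma'=\sigma-\frac{\sigma^2}{T_f},\qquad T'=\frac{\sigma^2}{T_f}-T,\qquad \sigma(0)=\frac{2z_c}{g\tau},\qquad T(0)=\tau. \tag{6}$$

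The first equation is $(1/\sigma)'=1/T_f-1/\sigma$. Applying (5) to $1/\sigma$ and then to $T$, we see that $\sigma$ and $T$ exist for all $\theta\ge0$, are positive, and tend to $T_f$. Hence $t=\int_0^\theta T$ is a smooth change of time from $[0,\infty)$ onto itself. We apply the stiffness

$$u=\frac{\sigma^2}{T_f\,T^3}, \tag{7}$$

which is smooth, bounded and positive. Since $d/d\theta=T\,d/dt$, (6) gives

$$1+\dot T=uT^2,\qquad T(\dot T+\dot\sigma)=\sigma-T. \tag{8}$$

Along the solution of (1), consider the point

$$\mathbf c=\mathbf r+T\dot{\mathbf r}+\tfrac12T(T+\sigma)\,\mathbf g. \tag{9}$$

The initial values in (6) give $\mathbf c(0)=\mathbf r_{ball}(\tau)-z_c\hat{\mathbf e}_z=\mathbf p$. Using (1) with the second identity in (8), and then the first identity, we obtain

$$\dot{\mathbf c}=uT(\mathbf r-\mathbf r_P)+(1+\dot T)\left(\dot{\mathbf r}+\tfrac12(T+\sigma)\mathbf g\right)=uT(\mathbf c-\mathbf r_P). \tag{10}$$

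With $\mathbf r_P\equiv\mathbf p$, this linear equation forces $\mathbf c\equiv\mathbf p$. Since $T\dot{\mathbf r}=\mathbf r'$, (9) now reads

$$\mathbf r'=\left(\mathbf p+\tfrac12 gT(T+\sigma)\hat{\mathbf e}_z\right)-\mathbf r. \tag{11}$$

The term in parentheses tends to $\mathbf p+gT_f^2\hat{\mathbf e}_z=\mathbf p+h_f\hat{\mathbf e}_z$. By (5), so does $\mathbf r$. Then $\mathbf r'\to\mathbf 0$, and $\dot{\mathbf r}=\mathbf r'/T\to\mathbf 0$.

□

The first identity in (8) is the Riccati equation of [7], in the form used in [1], and $\theta$ is the variable $\Omega$ of [5]. The simplification comes from $\sigma$. In the coordinates $(\sigma,T)$ and the time $\theta$, the dynamics are linear in the input $\mu=uT^3$:

$$\sigma'=\sigma-\mu,\qquad T'=\mu-T.$$

The logistic choice $\mu=\sigma^2/T_f$ stabilizes both equations and is positive by its form.

### B. Feedback form

The same stiffness can be written as a function of the state. Put the origin at $\mathbf p$ and let $\mathbf r=(x,y,z)$.

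**Corollary 1**: *If $x_0\neq0$, the motion of Lemma 1 is generated by the feedback*

$$u=\frac{4\left(z+T\dot z-\tfrac12gT^2\right)^2}{g^2\,T_f\,T^5},\qquad T=-\frac{x}{\dot x}. \tag{12}$$

*Proof:* By (11), $x=x_0e^{-\theta}$ never vanishes. The $x$ and $z$ components of $\mathbf c=\mathbf 0$ give $T=-x/\dot x$ and $\tfrac12gT\sigma=z+T\dot z-\tfrac12gT^2$. Substituting in (7) gives (12).

□

## IV. 3D VHIP with Variable CoP

We now let the CoP move in $CS$ and prove the main result.

### A. Necessary and sufficient condition for balance

**Theorem 1** ([1, Lemma 3]): *Let $CS$ be convex. An initial state of (1) is 0-step capturable if and only if $CS\cap\mathcal R\neq\emptyset$. In that case the CoM can be brought to rest at any height $h_f>0$ over any point of $CS\cap\mathcal R$.*

For necessity, we average the CoP over the whole motion. The quantities involved are:

- $w$: a positive decaying solution of $\ddot w=uw$.
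- $\ddot w$: the weight given to the CoP at each instant.
- $\mathbf p$: the resulting average CoP.

*Proof:* Suppose that the inputs $u,\mathbf r_P$ achieve (2).

We first construct $w$ by the classical reduction of order [9, Ch. XI]. Let $v$ solve $\ddot v=uv$ with $v(0)=\dot v(0)=1$. This function is convex as long as it is positive, so $v\ge1+t$ and $\dot v$ is nondecreasing for all $t\ge0$. Set $w(t)=v(t)\int_t^\infty v^{-2}$. Then $w>0$, $\ddot w=uw\ge0$, and

$$\dot w(t)=\dot v(t)\int_t^\infty\frac1{v^2}-\frac1{v(t)}\ \le\ \int_t^\infty\frac{\dot v}{v^2}-\frac1{v(t)}=0.$$

Being positive, nonincreasing and convex, $w$ is bounded and $\dot w\to0$. In particular, $\int_0^\infty\ddot w=-\dot w(0)$.

From (1) we have

$$\frac{d}{dt}\left(w\dot{\mathbf r}-\dot w\,\mathbf r\right)=w\,\mathbf g-\ddot w\,\mathbf r_P. \tag{13}$$

By (2), $w\dot{\mathbf r}-\dot w\,\mathbf r\to\mathbf 0$. Also, $\ddot w\,\mathbf r_P$ is integrable, because $\mathbf r_P$ is bounded. So (13) shows that $\int_0^\infty w$ is finite. Therefore $w$ is not constant, and $\dot w(0)<0$. We rescale $w$ so that $\dot w(0)=-1$, and we put $\tau=w(0)>0$. Integrating (13) gives the boundedness condition of [5], [6]:

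$$\mathbf p:=\int_0^\infty\ddot w\,\mathbf r_P\,dt=\mathbf r_0+\tau\dot{\mathbf r}_0+\mathbf g\int_0^\infty w\,dt. \tag{14}$$

On the left, the weight $\ddot w$ is nonnegative and has integral $1$. So $\mathbf p$ is an average of points of the convex set $CS$, and $\mathbf p\in CS$.

On the right, convexity gives $w(t)\ge\tau-t$ on $[0,\tau]$, and $w$ remains positive afterwards. So $\int_0^\infty w>\tau^2/2$, and

$$\mathbf p=\mathbf r_{ball}(\tau)-z_c\hat{\mathbf e}_z,\qquad z_c=g\left(\int_0^\infty w\,dt-\frac{\tau^2}{2}\right)>0. \tag{15}$$

Thus $\mathbf p\in CS\cap\mathcal R$, which proves necessity.

For sufficiency and the last statement, fix the CoP at any point of $CS\cap\mathcal R$ and apply Lemma 1.

□

We used the standard fact that a convex set in $\mathbb R^3$ contains the averages of its points. For a polygon or any closed convex set, this holds because averaging preserves linear inequalities. For a non-closed set, an average outside the set would lie on a proper supporting hyperplane. Almost all the averaged points would then lie on that hyperplane too, and induction on the dimension gives a contradiction.

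### B. Point foot and double support

Two other statements of [1] are special cases of Theorem 1.

**Corollary 2**: *With the CoP fixed at a point $\mathbf p$, the 3D VHIP is 0-step capturable if and only if $\mathbf p\in\mathcal R$.*

This is the case $CS=\{\mathbf p\}$. It contains the 2D condition of [3].

**Corollary 3**: *On two coplanar feet, the 3D VHIP is capturable without a further step if and only if the convex hull of the feet meets $\mathcal R$.*

Here $CS$ is that convex hull.

## V. CoP Control and the Final Point

In Theorem 1, as in the proof in [1], the CoM stops over the chosen point of $CS\cap\mathcal R$. Other points of the foot are not always reachable. For example, suppose that the foot lies in $\{x\le0\}$ and that the CoM starts at rest over its edge $x=0$. For any capturing input, (14) gives $\int_0^\infty uw\,x_P\,dt=0$. Hence $ux_P=0$ almost everywhere, and $x\equiv0$.

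When the CoP has room to move, the usual proportional law of Capture Point control (see [1], [5], [8]) can be added to Lemma 1.

**Lemma 2**: *Let $\mathbf p\in CS\cap\mathcal R$ and $\mathbf r_{Pf}\in CS$, and suppose that $\mathbf p+k(\mathbf p-\mathbf r_{Pf})\in CS$ for some $k>0$. Then (2) can be achieved with this $\mathbf r_{Pf}$ and any $h_f>0$. In particular, every $\mathbf r_{Pf}\in CS$ is possible if $\mathcal R$ meets the relative interior of $CS$.*

*Proof:* Put the origin at $\mathbf r_{Pf}$, and keep $\sigma$, $T$ and $u$ from (6) and (7). Define

$$\mathbf q(t)=e^{-k\int_0^t uT}\,\mathbf p,\qquad \mathbf r_P=(1+k)\,\mathbf q.$$

The CoP stays on the segment from $(1+k)\mathbf p$ to $\mathbf 0$, which is contained in $CS$. We have $\dot{\mathbf q}=uT(\mathbf q-\mathbf r_P)$ and $\mathbf q(0)=\mathbf c(0)$, so (10) gives $\mathbf c\equiv\mathbf q$. Therefore (11) holds with $\mathbf q$ in place of $\mathbf p$. Since $uT\to1/T_f$, we have $\mathbf q\to\mathbf 0$. As in Lemma 1, it follows that $\mathbf r\to h_f\hat{\mathbf e}_z$ and $\dot{\mathbf r}\to\mathbf 0$.

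□

## VI. Discussion

The proof explains why moving the CoP adds no capturable states beyond those obtained with a well-chosen fixed CoP. Any successful CoP motion has an average (14), and by Lemma 1 the robot could have stopped with its CoP held at that average.

The motion of Lemma 1 also has a simple shape. By (5) and (11), the CoM is always a convex combination of $\mathbf r_0$ and a point of the open vertical ray over $\mathbf p$. If it starts above a non-vertical contact plane through $\mathbf p$, it stays above that plane. Likewise, it stays in any convex friction cone with apex $\mathbf p$ that contains both $\mathbf r_0$ and that ray.

The limitations of the model remain. The stiffness (7) is bounded along each motion, but not uniformly over all capturable states, and the leg length is not restricted. We make no claim under stiffness bounds, which are studied in [4]–[6], [8] and [1, Sec. V-F], or with a variable angular momentum.

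## VII. Conclusion

We have given an elementary proof of the ballistic condition for 0-step capturability of the 3D VHIP on a convex Contact Surface. If the robot stops, its average CoP belongs to the Contact Surface and lies strictly below the ballistic trajectory. Conversely, with the CoP held at any such point, the stiffness $u=\sigma^2/(T_fT^3)$ brings the CoM to rest at any chosen height over it.
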